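# The Exact Detection Boundary for Hub Nodes in Differential Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A differential hub is a node at which two networks differ in many edges. The available test for such a node is known to have power when these differences exceed an unspecified large multiple of $\sqrt{\log d/n}$. We determine the minimax detection boundary, including its constant, for hubs ranging from one excess edge to a positive fraction of all nodes. A single polynomial-time test attains the boundary, up to any prescribed factor larger than one, without knowing the size of the hub. It needs no incoherence condition and allows $o(n)$ differential edges, whereas the earlier theory allows $o(\sqrt n/\log^2 d)$. Large hubs are detectable with edges polynomially weaker than $n^{-1/2}$. We also prove that procedures which certify individual edges miss the boundary when the hub has $d^\beta$ edges with $1/4<\beta<1$.

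**Key words and phrases:** Detection boundary; differential network; maximum degree; minimax testing.

## 1. Introduction

Comparisons of gene or brain networks across two conditions often seek a node around which the changes concentrate. For two $d$-dimensional Gaussian populations with precision matrices $\Theta_X$ and $\Theta_Y$, the changes are recorded by $\Delta=\Theta_Y-\Theta_X$. Let $\deg(\Delta)$ be the largest number of nonzero off-diagonal entries in a row. Given $n$ observations from each population and a fixed integer $k\ge0$, we test
$$H_0:\deg(\Delta)\le k\qquad\text{versus}\qquad H_1:\deg(\Delta)>k.\tag{1.1}$$

Earlier work falls into three groups. The first estimates $\Delta$, or tests its entries or the hypothesis $\Delta=0$ (Zhao et al., 2014; Xia et al., 2015; Kim et al., 2021; Hellstern et al., 2026).

The second tests graph properties. Lu et al. (2017) and Neykov et al. (2019) treated a single network, with upper and lower bounds that match up to constants. The closest work is that of Zhou, Tan and Lu, henceforth ZTL, who posed (1.1). Their test certifies edges with a multiplier bootstrap and computes the degree of the certified graph. They give no lower bound.

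The third finds detection thresholds in models with independent noise and no nuisance covariance. It covers sparse means (Ingster, 1997; Donoho and Jin, 2004), submatrices (Butucea and Ingster, 2013; Knight and Chhor, 2026), change points (Liu et al., 2021; Xiang and Gao, 2024) and planted stars (Narang et al., 2026). These results do not apply to (1.1). Here the edge statistics are biased and non-Gaussian, their correlations are unknown, and the null hypothesis may contain many strong edges.

We find the exact boundary for (1.1) under weaker conditions than those of ZTL. Section 2 reviews their result, Section 3 constructs the test, and Section 4 gives matching upper and lower bounds. The proofs are in the Supplementary Material below.

**Notation:** Put $L=\log d$ and $\lambda=\sqrt{L/n}$. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the induced norms, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_0$ counts nonzero entries. The variable $N$ is standard normal. Positive constants $c,C$ may change between lines and do not depend on $n$.

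## 2. A Brief Review of the Existing Hub Test

We observe independent samples of size $n$ from $N_d(0,\Sigma_X)$ and $N_d(0,\Sigma_Y)$, where $\Sigma_X=\Theta_X^{-1}$ and $\Sigma_Y=\Theta_Y^{-1}$. ZTL debias the estimator of Zhao et al. (2014), which is based on the identity $\Sigma_Y\Delta\Sigma_X=\Sigma_X-\Sigma_Y$.

They assume that $\|\Sigma\|_2$ and $\|\Theta\|_1$ are bounded in both populations, that an incoherence condition holds, and that $\|\Delta\|_0\le s$, where
$$s^2\log^4(dn)=o(n),\qquad \log^7(dn)=o(n).\tag{2.1}$$
Their Theorem 4.4 and Corollary 4.5 give asymptotic control of the level. They also give power tending to one when some node has $k+1$ edges of strength $C\lambda$, for a sufficiently large $C$.

We keep their two norm bounds. For constants $0<a<b\le M$ and integers $s\ge1$ and $1\le D<d$, let
$$\mathcal U=\{(\Theta_X,\Theta_Y):\ aI\preceq\Theta_X,\Theta_Y\preceq bI,\ \ \|\Theta_X\|_1\vee\|\Theta_Y\|_1\le M,\ \ \|\Delta\|_0\le s,\ \ \deg(\Delta)\le D\}.$$
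The choice $b=M$ imposes no further restriction. Let $\mathcal H_0$ be the part of $\mathcal U$ where $\deg(\Delta)\le k$. For an integer $m\ge1$, let $\mathcal H_1(m,\mu)$ be the part where some node $j$ has $|\Delta_{jl}|\ge\mu$ for at least $k+m$ indices $l\ne j$.

## 3. Statistical Inference

Fix $\epsilon\in(0,1)$ and put $m_0=\lceil1/\epsilon\rceil$. The procedure uses the bounds $M,s,D$ and sufficiently large tuning constants $C_0,C_1$, chosen in that order and depending only on $a$ and $M$. It uses neither $b$ nor the size of the hub.

### 3.1 Edge Statistics

Split each sample into parts of sizes $n_1=\lceil(D\lambda)^{1/2}n\rceil$ and $n_2=n-n_1$, with sample covariances $\widehat\Sigma'$ and $\widehat\Sigma$, respectively. Put $\lambda_1=\sqrt{L/n_1}$. In the spirit of Cai et al. (2011), let $V_X$ be any symmetric solution of the convex constraints
$$\|V\|_1\le M,\qquad \|V\widehat\Sigma_X'-I\|_{\max}\le C_0\lambda_1,\qquad \|V\widehat\Sigma_X'-I\|_2\le C_0D\lambda_1\ \text{ if }d\le D^2.\tag{3.1}$$
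Define $V_Y$ likewise. Obtain $\widehat\Delta$ from $V_Y-V_X$ by setting to zero the entries of magnitude at most $C_1\lambda_1$. We apply the debiasing formula of ZTL to this pilot:
$$\widehat\Delta^d=\widehat\Delta-V_Y\{\widehat\Sigma_Y\widehat\Delta\widehat\Sigma_X-\widehat\Sigma_X+\widehat\Sigma_Y\}V_X .$$

If $d\le D^2$, put $\hat b=\|V_X\|_2\vee\|V_Y\|_2$. Otherwise let $\hat b$ be the largest spectral norm of a principal submatrix of $V_X$ or $V_Y$ of order $k+m_0+1$. Set
$$\sigma=\sqrt2(1+\epsilon)\hat b,\qquad Z=\sqrt{n_2}\,\widehat\Delta^d/\sigma .$$
With $u_j=(I-\widehat\Delta\widehat\Sigma_Y)V_Ye_j$ and $\hat q_j=u_j^T\widehat\Sigma_Xu_j$, define
$$\hat\tau_{jl}=\{1-(\hat q_jV_{X,ll}+V_{Y,jj}V_{Y,ll})/\sigma^2\}_+ .$$
This estimates how far the variance of the Gaussian part of $Z_{jl}$ falls below one.

### 3.2 Inference on Maximum Degree

For real $m\in[1,d]$, define
$$\Lambda(m)=\begin{cases}\big(\sqrt L-\sqrt{\log m}\big)^2+\max\Big\{\dfrac{L}{k+m},\dfrac{\log(s\wedge d)}{m}\Big\},& m\le d^{1/4},\\[2mm] \operatorname{arsinh}\big(\sqrt{dL}/m\big),& m>d^{1/4}.\end{cases}\tag{3.2}$$
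Put $\theta_m=\{2(1+\epsilon)\Lambda(m)\}^{1/2}$ and $\ell_\theta(z)=e^{-\theta^2/2}\cosh(\theta z)$.

Small hubs are found by counting large entries in a row of $Z$. For large hubs we sum a truncated likelihood ratio, as is classical for sparse means (Ingster, 1997). Let
$$\psi_m(z)=\min\Big\{\frac md\ell_{\theta_m}(z),\ \frac md+\frac1L\Big\},\qquad \Psi_m(z,\tau)=\mathbb E\psi_m(z+\sqrt\tau N),$$
$$T_{jm}=\sum_{l\ne j}\{\Psi_m(Z_{jl},\hat\tau_{jl})-\mathbb E\psi_m(N)\},\qquad J_m=m\{\mathbb E\psi_m(\theta_m+N)-\mathbb E\psi_m(N)\}.$$
The smoothing in $\Psi_m$ averages over added noise, and the result depends only on the marginal variances of that noise. In the analysis we may therefore choose its correlations so as to cancel the unknown correlations of $Z$.

**Algorithm 1.** Compute $Z$ and $\hat\tau$, and accept $H_0$ if they are undefined. Otherwise reject $H_0$ if either rule applies to some node $j$.

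- *Rule 1.* For some integer $1\le m\le m_0$, at least $k+m$ indices $l\neq j$ have $|Z_{jl}|>\theta_m$.
- *Rule 2.* For some $m$ in the grid $\mathcal M=\{L^3(1+\epsilon)^i:i=0,1,\dots\}\cap[1,D]$, we have $T_{jm}>J_m/(1+\epsilon/2)$.

For fixed $k$ and $\epsilon$, this requires two convex programs and polynomially many eigenvalues and one-dimensional integrals.

## 4. Theoretical Results

### 4.1 Validity and Power of Algorithm 1

**Assumption 1.** As $n\to\infty$, we have $d\to\infty$, $D^2\log d=o(n)$ and $s\wedge d=o(n)$.

For $d\to\infty$, condition (2.1) implies Assumption 1 with $D=s\wedge(d-1)$. When $d=o(n)$, the total sparsity is unrestricted. When $D$ is bounded, the dimension need only satisfy $\log d=o(n)$. Define
$$\mu_*(m)=2b\sqrt{\Lambda(m)/n}.$$

**Theorem 4.1.** Under Assumption 1, the rejection probability of Algorithm 1 tends to zero uniformly over $\mathcal H_0$. It tends to one uniformly over
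$$\bigcup_{1\le m\le D-k}\mathcal H_1\big(m,(1+\epsilon)^3\mu_*(m)\big).$$

### 4.2 Optimality

The next theorem shows that the constant in $\mu_*$ cannot be lowered, even if $m$ is known. Its condition on $m$ ensures that $\mathcal U$ has room for the hub.

**Theorem 4.2.** Suppose that Assumption 1 holds and that $m=m_n\ge1$ satisfies $k+m\le\min(D/2,s/4)$. For every $\epsilon\in(0,1)$,
$$\inf_\phi\Big\{\sup_{\mathcal H_0}\mathbb P(\phi=1)+\sup_{\mathcal H_1(m,(1-\epsilon)\mu_*(m))}\mathbb P(\phi=0)\Big\}\to1,$$
where the infimum is over all tests.

Thus $\mu_*(m)$ is the exact minimax boundary. Its regimes are as follows.

| Excess degree | $n\mu_*^2/(4b^2)$, to first order |
|---|---|
| $m$ fixed, $s\wedge d=d^{\omega+o(1)}$ | $[1+\max\{1/(k+m),\ \omega/m\}]\log d$ |
| $m=d^{\beta+o(1)}\to\infty$, $0\le\beta\le1/4$ | $(1-\sqrt\beta)^2\log d$ |
| $m=d^{\beta+o(1)}$, $1/4<\beta<1/2$ | $(1/2-\beta)\log d$ |
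| $m\sim c\sqrt{d\log d}$ | $\operatorname{arsinh}(1/c)$ |
| $m\gg\sqrt{d\log d}$ | $\sqrt{d\log d}/m$ |

The maximum in the first row reflects two ways to hide a hub: it can be built at an isolated node, or it can extend a node that already has $k$ edges. The next two rows have the form of the Ingster–Donoho–Jin boundary. In the last row, which requires $d=o(n)$ under Assumption 1, the edges are weaker than $n^{-1/2}$.

The tests of ZTL and Lu et al. (2017) first select edges with family-wise error control. That strategy has its own limit.

**Proposition 4.3.** Under the conditions of Theorem 4.2, let $m=d^{\beta+o(1)}$ with $0<\beta<1$. Let $\mu=2b\sqrt{r_0L/n}$ with fixed $0<r_0<(1-\sqrt\beta)^2$. Suppose that an estimated edge set $\mathcal R$ contains a false edge with probability at most $\alpha+o(1)$, uniformly over $\mathcal U$. Then
$$\limsup_{n\to\infty}\ \inf_{\mathcal H_1(m,\mu)}\mathbb P(\mathcal R\ne\emptyset)\le\alpha.$$

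Such procedures are therefore suboptimal for $1/4<\beta<1$. For $\beta>1/2$, the squared signal they need exceeds $\mu_*^2$ by a factor of at least $d^{\beta-1/2+o(1)}$.

## 5. Discussion

Theorems 4.1 and 4.2 replace a sufficient signal condition with an unspecified constant by a sharp threshold, over a larger class of networks. The results are first-order asymptotics for fixed $k$, and we have not studied finite-sample performance. We do not claim that Assumption 1 is necessary. The boundary for growing $k$, and the boundary without a bound on $\|\Theta\|_1$, are not determined here.

## Supplementary Material

All bounds are uniform over $\mathcal U$ and hold for large $n$. Put $\eta=\lambda_1^2/\lambda$. Then
$$n_2\sim n,\qquad \lambda\le\lambda_1\le\eta,\qquad D\eta\le(D\lambda)^{1/2}\to0.$$
Let $\Lambda_0(x)=\operatorname{arsinh}(\sqrt{dL}/x)$. On $[1,d]$ we have $\Lambda\asymp\Lambda_0\le\min(CL,\sqrt{dL}/x)$. Moreover, $\Lambda_0(x)$ decreases and $x\Lambda_0(x)$ increases.

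If $m\to\infty$ and $\log m/L\to\beta<1/2$, then $\Lambda(m)/L\to\rho(\beta)$. Here $\rho(\beta)=(1-\sqrt\beta)^2$ for $\beta\le1/4$, and $\rho(\beta)=1/2-\beta$ otherwise.

We use two standard Gaussian bounds for a sample covariance $S$ based on $n'\gg L$ observations. For fixed vectors $x,y$, with probability $1-O(d^{-4})$,
$$|x^T(S-\Sigma)y|\le C\|x\|_2\|y\|_2\sqrt{L/n'}.$$
If $d\le n'$, then $\|S-\Sigma\|_2\le C\sqrt{d/n'}$ with probability at least $1-2e^{-d}$.

### S1. The Edge Statistics

Write $H=\Delta-\widehat\Delta$, $E_X=V_X\Sigma_X-I$, $E_Y=V_Y\Sigma_Y-I$, and
$$W_X=(I+E_Y)(\Theta_X+H),\qquad W_Y=(I+E_X)(\Theta_Y-H).$$

**Lemma S1.** With probability tending to one, the following statements hold.

(a) $|H_{jl}|\le\min(|\Delta_{jl}|,C\lambda_1)$ for all $j,l$.

(b) For symmetric $K$ and $E,E'\in\{E_X,E_Y\}$,
$$\|(I+E)K(I+E')^T-K\|_{\max}\le C\lambda_1\|K\|_1 .$$

(c) For $P,Q\in\{V_X,W_X\}$, we have $\|P\|_2\le C$ and $\|P\Sigma_XQ^T-\Theta_X\|_{\max}\le C\lambda_1$. If $d\le D^2$, this difference is $o(1)$ in spectral norm. The same holds for $Y$.

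(d) $a-o(1)\le\hat b\le b+o(1)$. Principal submatrices of $\Theta_X$ and $\Theta_Y$ of order at most $k+m_0+1$ have norm at most $\hat b+o(1)$. If $d\le D^2$, so do the full matrices.

*Proof.* Drop the population subscript. By the Gaussian bounds, with probability tending to one $\Theta$ is feasible in (3.1) and $\|E\|_{\max}\le C\lambda_1$. If $d\le D^2$, then also $\|E\|_2\le CD\lambda_1\to0$.

Since $V-\Theta=E\Theta$, we get $\|V-\Theta\|_{\max}\le C\lambda_1$, and $\|V-\Theta\|_2\to0$ if $d\le D^2$. This gives (d). It gives (a) once $C_1\lambda_1\ge2\|V_Y-V_X-\Delta\|_{\max}$.

Rows of $V-\Theta$ have $\ell_1$ norm at most $2M$, and hence squared $\ell_2$ norm at most $C\lambda_1$. The same $\ell_2$ bound holds for rows of $E=(V-\Theta)\Sigma$. Now $\|EK\|_{\max}\le\|E\|_{\max}\|K\|_1$ and $\|EKE'^T\|_{\max}\le C\lambda_1\|K\|_2\le C\lambda_1\|K\|_1$, which proves (b).

For (c), note that $\|V\|_2\le M$, that $V=(I+E)\Theta$, and that $\|H\|_1\le CD\lambda_1\to0$. Each product has the form $(I+E)K(I+E')^T$, where $K$ is $\Theta$, $\Theta\pm H$ or $\Theta\pm2H+H\Sigma H$. The term $H\Sigma H$ contributes $O(\lambda_1)$ entrywise, because rows of $(I+E)H$ have squared norm at most $C(D\lambda_1^2+\lambda_1)$. Apply (a) and (b) to the other terms. The spectral claim follows from $\|E\|_2+\|H\|_2\to0$. ∎

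Through the end of Section S3, we condition on a first subsample for which these bounds hold. Let $\nu=\mathbb EZ$. The two samples are independent, so
$$\mathbb E\widehat\Delta^d=\widehat\Delta+(I+E_Y)H(I+E_X)^T.$$
Lemma S1(b) therefore gives
$$|\nu_{jl}-\sqrt{n_2}\,\Delta_{jl}/\sigma|\le C\sqrt n\,\lambda_1\|H\|_1.\tag{S.1}$$

**Lemma S2.** Fix $j$. On an enlarged probability space there are a vector $G\sim N_d(0,\Gamma)$ and an event $\mathcal E_j$ of probability $1-O(d^{-3})$ with the following properties.

(a) $c\le\Gamma_{ll}\le1-c$ and $\|\Gamma\|_2\le C$. If $d\le D^2$, then $\Gamma\preceq I$.

(b) On $\mathcal E_j$, we have $Z_{jl}=\nu_{jl}+G_l+w_l+w'_l$ for all $l$, where
$$\|w\|_1\le C\sqrt L,\qquad \|w'\|_\infty\le C\lambda_1\sqrt L,\qquad \max_l|\hat\tau_{jl}-(1-\Gamma_{ll})|\le C\lambda_1.$$

(c) If $F$ is an index set with $j\notin F$ and $1\le|F|\le k+m_0$, and if $x\asymp\sqrt L$, then
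$$\mathbb P\big(\mathcal E_j,\ \min_{l\in F}|Z_{jl}-\nu_{jl}|>x\big)\le e^{-|F|x^2/2}.$$

*Proof.* Let $v=V_Ye_j$, $u=u_j$ and $\bar u=\mathbb Eu=W_X^Te_j$. Since $W_Y=V_X(I+\Sigma_X\widehat\Delta)$, direct expansion gives
$$\sigma(Z-\nu)^Te_j=\sqrt{n_2}\{V_X(\widehat\Sigma_X-\Sigma_X)u-W_Y(\widehat\Sigma_Y-\Sigma_Y)v\}.\tag{S.2}$$

For fixed $y\ne0$, put $q=y^T\Sigma y$ and $\hat q=y^T\widehat\Sigma y$. Regress each observation on its inner product with $y$. This yields
$$\sqrt{n_2}(\widehat\Sigma-\Sigma)y=\sqrt{\hat q}\,g^\perp+\sqrt{n_2}(\hat q/q-1)\Sigma y,$$
where $g^\perp\sim N_d(0,\Sigma-\Sigma yy^T\Sigma/q)$. With an independent $N$, set $g=g^\perp+N\Sigma y/\sqrt q\sim N_d(0,\Sigma)$. Then
$$\sqrt{n_2}(\widehat\Sigma-\Sigma)y=\sqrt{\hat q}\,g+\zeta\Sigma y,\tag{S.3}$$
where $|\zeta|\le C\sqrt L$ with probability $1-O(d^{-4})$. For $y=0$, any $g\sim N_d(0,\Sigma)$ will do.

Apply (S.3) to the $Y$ sample with $y=v$. Then, conditionally, apply it to the $X$ sample with $y=u$. The resulting $g_X$ and $g_Y$ are independent, because the conditional law of $g_X$ is always $N_d(0,\Sigma_X)$. We let $\mathcal E_j$ be the intersection of the $O(d)$ concentration events used in this proof.

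The matrix $\widehat\Delta$ has norm at most $2M$ and, by Lemma S1(a), rank at most $s\wedge d$. Hence
$$\|\widehat\Delta g_Y\|_2\le C(\sqrt{s\wedge d}+\sqrt L)=o(\sqrt n).$$
Put $u'=\bar u-(v^T\Sigma_Yv/n_2)^{1/2}\widehat\Delta g_Y$. By (S.3), $\|u-u'\|_2\le C\lambda$ and $\|u-\bar u\|_2=o(1)$.

The quantity $\|\Sigma_X^{1/2}u'\|_2$ is a $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector. It thus lies within $C\lambda$ of its median, which we call $\sqrt{q_j}$. Consequently,
$$|\hat q_j-q_j|\le C\lambda,\qquad q_j=\Theta_{X,jj}+o(1),\qquad |v^T\widehat\Sigma_Yv-\Theta_{Y,jj}|\le C\lambda_1 .$$
Define
$$\sigma G=\sqrt{q_j}\,V_Xg_X-\sqrt{\Theta_{Y,jj}}\,W_Yg_Y,\qquad \sigma w=(\zeta_X\Theta_X-\zeta_Y\Theta_Y)e_j.$$
Then $\sigma^2\Gamma=q_jV_X\Sigma_XV_X+\Theta_{Y,jj}W_Y\Sigma_YW_Y^T$. Part (a) and the bound on $\hat\tau$ follow from Lemma S1(c,d) and $\|V-\Theta\|_{\max}\le C\lambda_1$. The bound on $w$ follows from $\|\Theta\|_1\le M$.

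Each coordinate of $V_X\Sigma_X(u-\bar u)=-V_X\Sigma_X\widehat\Delta(\widehat\Sigma_Y-\Sigma_Y)v$ is $O(\lambda)$. Thus $V_X\Sigma_Xu$ and $W_Y\Sigma_Yv$ are entrywise within $C\lambda_1$ of $\Theta_Xe_j$ and $\Theta_Ye_j$, respectively. Also $\|V_Xg_X\|_\infty+\|W_Yg_Y\|_\infty\le C\sqrt L$. These facts bound $w'$ and prove (b).

For (c), replace $u$ by $\bar u$ in (S.2). By the Gaussian bound, applied conditionally on $u$, each coordinate changes by at most $C\sqrt L\|u-\bar u\|_2=o(\sqrt L)$.

Let $y$ have entries $\pm|F|^{-1/2}$ on $F$ and zero elsewhere. The inner product of $y$ with the modified right side of (S.2) is a normalized sum of i.i.d. centered variables with bounded sub-exponential norm. By Lemma S1(c), their variance is
$$\sum_{\Theta=\Theta_X,\Theta_Y}\{(y^T\Theta y)\Theta_{jj}+(y^T\Theta e_j)^2\}+o(1)\le2\hat b^2+o(1).$$
The inequality holds because each summand is at most half the squared Frobenius norm of the compression of $\Theta$ to the orthonormal pair $y,e_j$.

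Since $x=o(\sqrt n)$, the Chernoff bound for each sign pattern is $\exp\{-(1+\epsilon)^2(1-o(1))|F|x^2/2\}$. Summing over the $2^{|F|}$ patterns proves (c). ∎

### S2. The Row Sums

In this section $L^3\le m\le d$ and $p=m/d$. We drop the subscript $m$ from $\theta,\psi,\Psi,J$.

**Lemma S3.** (a) The function $\psi$ is even, nondecreasing in $|z|$ and 1-Lipschitz, and its range has length at most $2/L$. Also $\mathbb E\psi(N)\le p$ and $d\operatorname{Var}\psi(N)\le J$.

(b) For $0<\tau\le1$, we have $|\partial_z\log\Psi|\le\theta$ and $|\partial_\tau\log\Psi|\le\theta(1+\theta)/(2\sqrt\tau)$.

(c) Uniformly in $m$, $J\ge\{2(1+\epsilon)^2-o(1)\}L$. Moreover, $J/L\to\infty$ uniformly over $m\le\sqrt d$.

*Proof.* (a) The claims about the function follow from $|\psi'|\le\theta\psi$, $pe^{-\theta^2/2}\le\psi\le p+1/L$, $\theta^2\le CL$ and $p\theta^2\le C\sqrt{L/d}$. The mean bound follows from $\psi\le p\ell_\theta$. Both $\psi$ and $p\ell_\theta-\psi$ are nondecreasing functions of $\ell_\theta$, so
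$$d\operatorname{Var}\psi(N)\le d\operatorname{Cov}\{p\ell_\theta(N),\psi(N)\}=J .$$

(b) The first bound follows from $|\psi'|\le\theta\psi$. Write $U=\psi(z+\sqrt\tau N)$ and $y=\mathbb E(U|N|)/\mathbb EU$. Gaussian integration by parts gives $\mathbb E(UN^2)\le\mathbb EU+\theta\,\mathbb E(U|N|)$. By Cauchy–Schwarz, $y^2\le1+\theta y$, so $y\le1+\theta$. Finally, $|\partial_\tau\log\Psi|\le\theta y/(2\sqrt\tau)$.

(c) It suffices to treat sequences with $\log m/L\to\beta$. First let $\beta<1/2$ and $r=(1+\epsilon)\rho(\beta)$. Then $J\ge m\mathbb E\psi(\theta+N)-o(1)$. If $\beta=0$, then $p\ell_\theta(\theta)\to\infty$, so $J\ge m/(2L)-o(1)\gg L$.

If $\beta>0$, restricting to $N\ge t\sqrt{2L}$ gives
$$m\mathbb E\psi(\theta+N)\ge d^{\,\beta-t^2+\min(0,\ \beta-1+r+2t\sqrt r)+o(1)}.$$
When $r\ge\beta$, we have $\sqrt r+\sqrt\beta>1$, and the exponent is positive for $t$ slightly below $\sqrt\beta$. When $r<\beta$, we have $\beta>1/4$, and $t=\sqrt r$ gives the positive exponent $\min(\beta-r,\ 2\beta-1+2r)$.

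Now let $\beta\ge1/2$, so that $\theta^2=o(L)$. Since $\mathbb E\ell_\theta(\theta+N)=\cosh(\theta^2)$ and $(x-1/L)_+\le L^2|x|^3$,
$$J\ge\frac{2m^2}{d}\sinh^2(\theta^2/2)-mL^2p^3\,\mathbb E|\ell_\theta(\theta+N)-1|^3 .$$
We have $|\ell_\theta(z)-1|\le\theta^2(1+z^2e^{\theta|z|})$. The last term is therefore at most $CmL^2(p\theta^2)^3e^{C\theta^2}\le d^{-1/2+o(1)}$. The first term is at least $2L\max\{(1+\epsilon)^2,e^{2\epsilon\Lambda(m)}\}$, because
$$\sinh\{(1+\epsilon)x\}\ge\max(1+\epsilon,e^{\epsilon x})\sinh x\qquad(x\ge0).$$
Finally, $\Lambda(m)\to\infty$ when $m\le\sqrt d$. ∎

Take $G$ from Lemma S2. For a deterministic vector $y$, define
$$T(y)=\sum_{l\neq j}\{\Psi(y_l+G_l,1-\Gamma_{ll})-\mathbb E\psi(N)\}.$$
Its mean is $\sum_{l\ne j}\{\mathbb E\psi(y_l+N)-\mathbb E\psi(N)\}$. Each summand of the mean is nonnegative and nondecreasing in $|y_l|$.

**Lemma S4.** Let $\kappa=1$ if $d\le D^2$, and $\kappa=1+\|\Gamma\|_2$ otherwise. For $x>0$,
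$$\mathbb P\{T(0)>x\}\le\exp\Big\{-\frac{x^2}{2\kappa(J+x/L)}\Big\},\qquad \operatorname{Var}T(y)\le\kappa\{J+\mathbb ET(y)\}.$$

*Proof.* Let $G'$ be an independent centered Gaussian vector. Give it covariance $I-\Gamma$ if $d\le D^2$, and $\operatorname{diag}(1-\Gamma_{ll})$ otherwise. Then $\xi=G+G'$ has standard normal marginals and covariance at most $\kappa I$. Also $T(y)=\mathbb E(S\mid G)$, where
$$S=\sum_{l\ne j}\{\psi(y_l+\xi_l)-\mathbb E\psi(N)\}.$$

Theorem 1(i) of Chen, Dafnis and Paouris (2015) states that such a Gaussian vector satisfies
$$\mathbb E\prod_l f_l(\xi_l)\le\prod_l\{\mathbb Ef_l(N)^\kappa\}^{1/\kappa}$$
for all nonnegative measurable $f_l$. Han and Zhang (2026) also use this inequality to decouple a correlated sequence model.

Together with Jensen's inequality, it shows that the cumulant generating function of $T(y)-\mathbb ET(y)$ at $t$ is at most $\kappa^{-1}$ times that of the corresponding centered independent sum at $\kappa t$. Bernstein's bound and Lemma S3(a) give the tail inequality. Expanding at $t=0$ gives
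$$\operatorname{Var}T(y)\le\kappa\sum_{l\ne j}\operatorname{Var}\psi(y_l+N).$$

The variable $\psi(y_l+N)$ stochastically dominates $\psi(N)$. The map $z\mapsto\{z-\mathbb E\psi(N)\}^2$ is 1-Lipschitz on the range of $\psi$. A monotone coupling therefore gives
$$\operatorname{Var}\psi(y_l+N)\le\operatorname{Var}\psi(N)+\mathbb E\psi(y_l+N)-\mathbb E\psi(N).$$
Sum over $l$. ∎

### S3. Proof of Theorem 4.1

*Step 1: reduction to Gaussian sums.* Let $m\in\mathcal M$ and work on $\mathcal E_j$. Removing $w$ changes $T_{jm}$ by at most $C\sqrt L$. Next remove $w'$ and replace $\hat\tau_{jl}$ by $1-\Gamma_{ll}$. By Lemma S3(b), this multiplies each $\Psi$ term by a factor between $e^{-C\eta L}$ and $e^{C\eta L}$.

The resulting $\Psi$ terms are positive and sum to at most $T(\nu_{j\bullet})+m$. Since $m\eta\to0$ and $m\ge L^3$, we obtain
$$|T_{jm}-T(\nu_{j\bullet})|\le o(1)\{|T(\nu_{j\bullet})|+L\}.\tag{S.4}$$

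Under $\mathcal H_0$, we have $\|H\|_1\le C\lambda_1$. By (S.1), $|\nu_{jl}|\le C\eta\sqrt L$ whenever $\Delta_{jl}=0$, so these means can be removed along with $w'$. The at most $k$ remaining terms change by at most $2/L$ each. Hence under $\mathcal H_0$, (S.4) also holds with $T(0)$ in place of $T(\nu_{j\bullet})$.

*Step 2: size.* All the events $\mathcal E_j$ hold with probability $1-O(d^{-2})$. For Rule 1 to apply, an isolated node needs $k+m$ exceedances at non-edges. Any other node needs at least $m$, and there are at most $s\wedge d$ such nodes. By Lemma S2(c), the probability for a given $m\le m_0$ is at most
$$d^{1+k+m}e^{-(1+\epsilon-o(1))(k+m)\Lambda(m)}+(s\wedge d)\,d^m e^{-(1+\epsilon-o(1))m\Lambda(m)}.$$
This tends to zero by (3.2).

If Rule 2 applies at $(j,m)$, Step 1 gives $T(0)>(1-o(1))J_m/(1+\epsilon/2)$. By Lemma S4, this has probability at most
$$\exp\Big\{-\frac{(1-o(1))J_m}{2\kappa(1+\epsilon/2)^2}\Big\}\le d^{-1-c}.$$
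The last inequality follows from Lemma S3(c), since either $\kappa=1$ or $m\le D<\sqrt d$. A union bound over the $O(dL)$ pairs $(j,m)$ completes this step.

*Step 3: bias at the strongest hub.* Let $\delta_j(i)$ be the $i$th largest off-diagonal magnitude in row $j$ of $\Delta$. Choose $(j,m)$ to maximize $R=\delta_j(k+m)/\mu_*(m)$ over all nodes and $1\le m\le D-k$. Under the alternative, $R\ge(1+\epsilon)^3$.

By maximality, Lemma S1(a), and $\Lambda_0(i)\le D\Lambda_0(D)/i\le D\Lambda_0(m)/i$ for $i\le D$,
$$\|H\|_1\le C\lambda_1+R\sum_{i\le D}\mu_*(i)\le C\lambda_1+CDR\mu_*(m).$$
Also $\mu_*(m)\ge c\lambda/\sqrt D\gg\lambda_1^2$. Hence $\lambda_1\|H\|_1=o\{R\mu_*(m)\}$. By (S.1), at least $k+m$ indices $l\ne j$ satisfy
$$\nu_{jl}^2\ge(2-o(1))(1+\epsilon)^4\Lambda(m).\tag{S.5}$$

*Step 4: power.* Suppose that $m<L^3$, and put $m'=m\wedge m_0$. Then $\Lambda(m')\le(1+\epsilon+o(1))\Lambda(m)$, so the means in (S.5) exceed $\theta_{m'}+c\sqrt L$ in magnitude. Apply Lemma S2(c) to $k+m'$ singletons. It shows that Rule 1 applies with probability tending to one.

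Suppose that $m\ge L^3$, and take $m'\in\mathcal M$ with $m'\le m<(1+\epsilon)m'$. Again $\Lambda(m')\le(1+\epsilon+o(1))\Lambda(m)$. This follows from monotonicity of $x\Lambda_0(x)$ when $m'>d^{1/4}$, and from continuity of $\rho$ otherwise.

By (S.5), at least $m'$ means exceed $\theta_{m'}$ in magnitude. The Gaussian sum at scale $m'$ thus has $\mathbb ET(\nu_{j\bullet})\ge J_{m'}\ge 2L$. Lemma S4 and Chebyshev's inequality give $T(\nu_{j\bullet})/\mathbb ET(\nu_{j\bullet})\to1$ in probability. By (S.4), Rule 2 applies with probability tending to one. ∎

### S4. Proof of Theorem 4.2

We use a truncated second moment argument. Passing to subsequences, assume that $m$ is fixed or diverges, that $\log m/L\to\beta$, and that $\log(s\wedge d)/L\to\omega$. Put $\mu=(1-\epsilon)\mu_*(m)$ and $\Lambda=\Lambda(m)$.

*Step 1: construction.* Split the nodes into a set $A$ of $h$ candidate hubs and its complement $B$. Define an $h\times h$ matrix $K$ and an integer $\bar m$ as follows.

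- If $m$ is fixed and $\omega/m>1/(k+m)$, let $h$ be the largest multiple of $k+1$ not exceeding $(s\wedge d)/L$. Let $K$ be the adjacency matrix of disjoint $(k+1)$-cliques covering $A$, and put $\bar m=m$.
- Otherwise let $h=\lfloor d/L\rfloor$, $K=0$ and $\bar m=k+m$.

In both cases $\log h\asymp L$ and $|B|\sim d$. Fix $b'$ with $a\vee(1-\epsilon)b<b'<b$, and put $\delta=\mu/(2b')$.

We describe the data after multiplication by $\sqrt{b'}$. Let $X_A\sim N(0,I)$ and $Y_A\sim N(0,(I+2\delta K)^{-1})$. For $j\in A$ and $\gamma\in\{0,\pm\delta\}^B$, set
$$X_B=\gamma X_j+\varepsilon_X,\qquad Y_B=-\gamma Y_j+\varepsilon_Y,$$
with independent standard Gaussian errors. On the original scale, $\Delta_{AA}=\mu K$, $\Delta_{AB}=2b'e_j\gamma^T$ and $\Delta_{BB}=0$. Let $\mathbb P_0$ correspond to $\gamma=0$.

Give $\gamma$ independent uniform signs, and draw its support as follows.

- If $\beta<1/2$, choose one uniform point in each of $\bar m$ disjoint blocks of size $d'=\lfloor|B|/\bar m\rfloor$.
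- If $\beta\ge1/2$, include points independently with probability $p=(\bar m+\bar m^{2/3})/|B|$. Condition on the support size lying in $[\bar m,2\bar m]$, an event of probability $1-o(1)$.

Since $\bar m\delta\le CD\lambda\to0$, all the precision matrices are within $o(1)$ of $b'I$ in $\|\cdot\|_1$. The degree and sparsity constraints hold by the condition on $m$ and the choice of $h$. Thus $\mathbb P_0$ belongs to $\mathcal H_0$, and every alternative belongs to $\mathcal H_1(m,\mu)$.

Let $\mathbb P_j$ be the mixture over $\gamma$, and let $\mathcal L_j=d\mathbb P_j/d\mathbb P_0$. Stack the observations of $X_j$ and $-Y_j$ into $x_j\in\mathbb R^{2n}$. For $l\in B$, stack those of $X_l$ and $Y_l$ into $y_l$. Put $z_l=x_j^Ty_l/\|x_j\|_2$ and $\vartheta=\delta\|x_j\|_2$.

Given the data on $A$, the $z_l$ are i.i.d. standard normal under $\mathbb P_0$, and $\mathcal L_j$ is the prior average of $\prod_{l\in\operatorname{supp}\gamma}\ell_\vartheta(z_l)$. By the law of large numbers, there is a fixed $r<1$ such that $\vartheta^2\le2r\Lambda$ with probability tending to one.

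*Step 2: a fractional moment.* We claim that for some fixed $t\in(0,1]$ and $c>0$, on this event,
$$\log\mathbb E_0(\mathcal L_j^{1+t}\mid\text{data on }A)\le t(1-2c)\log h.\tag{S.6}$$
By convexity, $\mathbb E\ell_\vartheta(N)^{1+t}\le e^{t(1+t)\vartheta^2/2}$. Let $\bar\ell$ be the average of $d'$ independent copies $\ell_i$ of $\ell_\vartheta(N)$. Subadditivity and concavity of $x^t$ give
$$\mathbb E\bar\ell^{1+t}=\mathbb E(\ell_1\bar\ell^{\,t})\le1+d'^{-t}\,\mathbb E\ell_1^{1+t}.$$
For $\beta<1/2$, the left side of (S.6) is therefore at most
$$\bar m\log\{1+d'^{-t}e^{t(1+t)r\Lambda}\}.\tag{S.7}$$

If $m$ is fixed, then $\Lambda\le L+(\log h)/\bar m+o(L)$. Choose $t$ with $(1+t)r<1$. Then (S.7) is at most $t(1+t)r\log h+o(L)$, as required.

If $m\to\infty$ and $\beta<1/2$, then (S.7) is at most
$$d^{\,t(1+t)\{r\rho(\beta)-f(t)\}+o(1)},\qquad f(t)=\frac1{1+t}-\frac\beta t .$$
Since $\sup_{0<t\le1}f(t)=\rho(\beta)$, this tends to zero for a suitable $t$.

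If $\beta\ge1/2$, removing the conditioning from the prior costs a factor $1+o(1)$. We have $p(\ell_\vartheta-1)\ge-p\vartheta^2/2=-o(1)$ and $\operatorname{Var}\ell_\vartheta(N)=2\sinh^2(\vartheta^2/2)$. Taylor's theorem gives
$$|B|\log\mathbb E[1+p\{\ell_\vartheta(N)-1\}]^{1+t}\le(1+o(1))\,t(1+t)\frac{m^2}{d}\sinh^2(r\Lambda)\le(1+o(1))\,t(1+t)r^2L .$$
Here $\log h\sim L$, so a small $t$ proves (S.6).

The data on $A$ have the same law under $\mathbb P_j$ and $\mathbb P_0$. Markov's inequality and (S.6) now give, uniformly in $j$,
$$\mathbb P_j(\mathcal L_j>h^{1-c})\le h^{-tc}+o(1)\to0.\tag{S.8}$$

*Step 3: cross moments.* Let $j\ne j'$ be nonadjacent in $K$. Then $x_j$ and $x_{j'}$ are independent, and their coordinates are independent with variances at most 2. Let $\gamma,\gamma'$ be independent draws from the prior, and let $Q$ be the size of their common support. Since $|\gamma^T\gamma'|\le\delta^2Q\le2\bar m\delta^2\to0$,
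$$\mathbb E_0\mathcal L_j\mathcal L_{j'}=\mathbb E\exp\{(\gamma^T\gamma')(x_j^Tx_{j'})\}\le\mathbb E\{1-4(\gamma^T\gamma')^2\}^{-n}\le\mathbb Ee^{xQ},$$
where $x=16n\bar m\delta^4\le C\bar m\Lambda^2/n$. For either prior, the binomial moment generating function gives
$$\mathbb Ee^{xQ}\le(1+o(1))\exp\{C(\bar m^2/d)(e^x-1)\}.$$
If $\beta<1/2$, then $x\le CLD\lambda^2=o(L)$, so the exponent tends to zero. If $\beta\ge1/2$, then $x\le C(D\lambda)^2L/\bar m\to0$ and $\bar m^2x/d\le CL\bar m/n\to0$. In both cases $\mathbb E_0\mathcal L_j\mathcal L_{j'}\le1+o(1)$.

*Step 4: conclusion.* Let $\widetilde{\mathcal L}=h^{-1}\sum_j\mathcal L_j1\{\mathcal L_j\le h^{1-c}\}$. By (S.8), $\mathbb E_0\widetilde{\mathcal L}\to1$. At most $(k+1)h$ ordered pairs of candidates are equal or adjacent, so Step 3 gives
$$\mathbb E_0\widetilde{\mathcal L}^2\le(k+1)h^{-c}+1+o(1).$$
Thus $\widetilde{\mathcal L}\to1$ in $L^2(\mathbb P_0)$. The likelihood ratio $h^{-1}\sum_j\mathcal L_j$ dominates $\widetilde{\mathcal L}$ and has mean one, so it tends to one in $L^1(\mathbb P_0)$. The total variation distance between $\mathbb P_0$ and the mixture of alternatives therefore vanishes. ∎

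### S5. Proof of Proposition 4.3

Use the construction of Section S4 with the present $\mu$, with $K=0$, a fixed hub $j$, and the prior that includes points independently. Dropping the conditioning on the support size changes probabilities by $o(1)$. For $b'$ close to $b$, there is $r<(1-\sqrt\beta)^2$ such that $\vartheta^2\le2rL$ with probability tending to one. Condition on data on $A$ for which this holds.

Let $\hat l\in B$ be a neighbor of $j$ in $\mathcal R$, chosen arbitrarily if there is none. If $\mathcal R$ is nonempty and has no false edge, then $\gamma_{\hat l}\ne0$. The posterior odds of $\gamma_l\ne0$ are $p\ell_\vartheta(z_l)/(1-p)$. Hence
$$\mathbb P\{\gamma_{\hat l}\ne0,\ p\ell_\vartheta(z_{\hat l})\le1/L\}\le2/L .$$
For any $t>0$, the expected number of $l$ with $\gamma_l\ne0$ and $p\ell_\vartheta(z_l)>1/L$ is at most
$$|B|\,p\,(pL)^t\,\mathbb E\ell_\vartheta(N)^{1+t}\le d^{\,t(1+t)\{r-f(t)\}+o(1)}.$$
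At $t=\sqrt\beta/(1-\sqrt\beta)$ we have $f(t)=(1-\sqrt\beta)^2$, so this bound tends to zero. Thus $\mathbb P(\gamma_{\hat l}\neq0)\to0$, and the prior average of $\mathbb P(\mathcal R\ne\emptyset)$ is at most $\alpha+o(1)$. ∎
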